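\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\Sinf}{\mathcal S_\infty}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Feedback Equivalence of Descriptor Systems to\\ Asymptotically Stable Port-Hamiltonian Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
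We characterize the square linear time-invariant descriptor systems that state feedback can turn into regular, asymptotically stable port-Hamiltonian systems of index at most one. The given system need not be port-Hamiltonian or regular, its feedthrough is arbitrary, and the closed-loop Hamiltonian may be free or prescribed. For a free Hamiltonian, one of the conditions is a rank test at a generic parameter value. The parameter can be eliminated if there are no imaginary zeros, if the feedthrough is symmetric, or if the input may be transformed. We also solve the output feedback problem for port-Hamiltonian systems with feedthrough, and we find the supremum of the passivity radius over all state feedbacks and normalized representations.
\end{abstract}

{\bf Keywords:} Port-Hamiltonian descriptor system, state feedback, output feedback, feedback passivation, asymptotic stability, passivity radius.

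{\bf AMS subject classification:} 93B52, 93D15, 15A22, 34A09

\section{Introduction}\label{sec:intro}

The systems studied here have the form
\begin{equation}\label{sys}
E\dot x=Ax+Bu,\qquad y=Cx+Du,
\end{equation}
with arbitrary $E,A\in\R^{n\times n}$, $B,C^T\in\R^{n\times m}$ and $D\in\R^{m\times m}$. We write $\sym M=\frac12(M+M^T)$ and $S=\sym D$. System \eqref{sys} is \emph{port-Hamiltonian (pH) with weight $Q$} if
\begin{gather*}
A=(J-R)Q,\quad B=G-P,\quad C=(G+P)^TQ,\\
J=-J^T,\quad Q^TE=E^TQ\ge0,\quad W=W^T=\mat{R&P\\P^T&S}\ge0,
\end{gather*}
see \cite{BeaMXZ18,MehU23}. The \emph{Hamiltonian} $\frac12x^TQ^TEx$ is then a storage function for the supply rate $y^Tu$. As in \cite{ChuM24b}, the system is called \emph{strictly passive} if the \emph{dissipation matrix} $W$ is positive definite.

We call the system, or the pencil $sE-A$, \emph{admissible} if the pencil is regular, has index at most one, and has finite eigenvalues only in the open left half plane $\C_-$. An admissible pH system has nonsingular $A$, hence nonsingular $Q$. All weights are therefore taken to be nonsingular.

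A state feedback $u=Fx+v$ replaces $A$ and $C$ by $A_F=A+BF$ and $C_F=C+DF$. Chu and Mehrmann \cite[Theorem~5]{ChuM24b} assume that \eqref{sys} is pH with weight $I$. They prove that some $F$ makes the closed loop admissible and pH with the same weight if and only if
\begin{align}
\rank\mat{sE-A&BD^+S&B\Sinf(D)}&=n\quad\text{for all }s\in\C_0,\label{cm1}\\
\rank\mat{E&A\Sinf(E)&BD^+S&B\Sinf(D)}&=n.\label{cm2}
\end{align}
Here $\C_0$ is the imaginary axis, $M^+$ is the Moore--Penrose inverse, and the columns of $\Sinf(M)$ are an orthonormal basis of $\ker M$. Under the same assumption they characterize when strict passivity can be reached. They leave open the output feedback problem for $D\ne0$ and the maximization of the distances to non-passivity and to instability. Output feedback for pH systems with $D=0$ is treated in \cite{ChuM24a,ShiZ25}.

For systems that are not passive to begin with, the classical case is $E=I$, $D=0$. There, under rank assumptions on $B$ and $C$, feedback passivation is governed by relative degree one and weakly minimum phase zero dynamics \cite{ByrIW91,SabKS90}; see \cite{San97} for feedthrough terms. Changing the Hamiltonian of a linear pH system by feedback is studied through matrix inequalities in \cite{PraSM02}. For descriptor systems, Masubuchi \cite{Mas06} gives matrix inequalities for strict dissipativity. Corless, Zeheb and Shorten \cite{CorZS17} characterize when a regular system can be made strictly positive real by output feedback and an output transformation, which requires asymptotically stable zero dynamics. Passivity radii are optimized over representations, without feedback, in \cite{BenPV26,MehV20}.

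We answer three questions.
\begin{itemize}
\item[] \textbf{Question 1}: For which systems \eqref{sys} is there a state feedback whose closed loop is admissible and pH, either with some weight or with a prescribed weight?
\item[] \textbf{Question 2}: For which pH systems with weight $I$ and arbitrary $D$ is there an output feedback whose closed loop is pH with weight $I$ and admissible, or strictly passive?
\item[] \textbf{Question 3}: When can state feedback make \eqref{sys} strictly passive, and how large can the distance to non-passivity be made?
\end{itemize}
The main result, Theorem~\ref{thm:free}, answers Question~1 for a free weight with no hypothesis on \eqref{sys}. It covers singular pencils, imaginary zeros and feedthrough terms with singular symmetric part. Theorem~\ref{thm:fixed} treats a prescribed weight and contains the criterion \eqref{cm1}, \eqref{cm2} as a special case. Freeing the weight matters even for pH systems: if there are no imaginary zeros, then \eqref{cm2} alone suffices, with an arbitrarily small change of the weight.

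Section~\ref{sec:prelim} collects the tools, Section~\ref{sec:main} contains the answers, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

We write $(z,u)$ for a stacked column vector and $z^*$ for the conjugate transpose, and we identify real subspaces with their complexifications. Blocks of size zero are allowed. If $M=M^T\ge0$ and $w^*Mw=0$, then $Mw=0$; we use this without comment.

A real square pencil $sE-A$ is \emph{dissipative} if $E=E^T\ge0$ and $\sym A\le0$. For any square pencil, a vector $z\in\C^n$ is \emph{critical} if
\begin{itemize}
\item[(a)] $z^*(sE-A)=0$ for some $s\in\C_0$, or
\item[(b)] $z^*E=0$ and $z^*A\Sinf(E)=0$.
\end{itemize}
Critical vectors are unchanged if the pencil is multiplied from the right by a nonsingular matrix. There is no nonzero vector of type (b) exactly when the pencil is regular of index at most one, that is, when $\deg\det(sE-A)=\rank E$. Hence an admissible pencil has no nonzero critical vector. Since $z^*A_F=z^*A$ whenever $z^*B=0$, the conditions
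\begin{equation}\label{stab}
\rank\mat{sE-A&B}=n\ \ (s\in\C_0),\qquad \rank\mat{E&A\Sinf(E)&B}=n
\end{equation}
are necessary for any $sE-A_F$ to be admissible.

\begin{lemma}\label{lem:diss}
Let $sE-A$ be dissipative.

(i) \cite{MehMW18,MehMW21,MehMW22} Its finite eigenvalues lie in $\C_-\cup\C_0$, those in $\C_0$ are semisimple, its index is at most two, and all its left and right minimal indices are zero.

(ii) Every critical vector lies in $\ker\sym A$, and the pencil is admissible if and only if it has no nonzero critical vector.
\end{lemma}
\begin{proof}
For (ii), note that $z^*Az=sz^*Ez$ is imaginary in case (a) and that $z^*Az=0$ in case (b). So $z^*(\sym A)z=0$. The second claim follows from (i).
\end{proof}

The \emph{system pencil} of \eqref{sys} is $M(s)=s\cE+\cA$, where
\[
\cE=\mat{E&0\\0&0},\qquad \cA=\mat{-A&-B\\C&D}.
\]
Its finite eigenvalues are the \emph{zeros} of the system. Put $\cI=\mat{0&I_m}^T\in\R^{(n+m)\times m}$. The nonsingular matrices $T$ with $T\cI=\cI$ are exactly the matrices
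\begin{equation}\label{T}
T=\mat{Y&0\\FY&I},\qquad \det Y\ne0 .
\end{equation}
We call such a $T$ \emph{feasible} if $M(s)T$ is dissipative. By the definition of a pH system, this means that the closed loop with gain $F$ is pH with weight $Q=Y^{-1}$. Its dissipation matrix is then $W_T=\sym(\cA T)$. The leading $n\times n$ block of $M(s)T$ is the dissipative pencil $(sE-A_F)Y$. Thus Lemma~\ref{lem:diss} gives
\begin{equation}\label{crit}
(z,0)\in\ker W_T\quad\text{for every critical vector $z$ of }sE-A_F .
\end{equation}

\begin{lemma}\label{lem:rho}
There is a polynomial $\rho$ in the entries of $T$ such that a feasible $T$ has an admissible closed loop if and only if $\rho(T)\neq0$.
\end{lemma}
\begin{proof}
The determinant of the leading block of $M(s)T$ is a real polynomial $p(s)=c_rs^r+\dots+c_0$, where $r=\rank E$. Let $\rho$ be $c_r$ times the Sylvester resultant of $p(s)$ and $p(-s)$. For feasible $T$ with $c_r\ne0$, all roots of $p$ lie in $\C_-\cup\C_0$. Hence the resultant vanishes exactly when one of them lies in $\C_0$.
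\end{proof}

The next lemma is a variant of known structured mapping results, cf.\ \cite{BeaMX22,MacMT08}. We prove it because we need the kernel in part (i).

\begin{lemma}\label{lem:map}
Let $\Phi,\Psi$ be real matrices of equal size with $\ker\Phi=\ker\Psi$, and let $\Delta=\Phi^T\Psi$.

(i) If $\sym\Delta\ge0$, then there is a nonsingular $\Lambda$ with $\Lambda\Phi=\Psi$, $\sym\Lambda\ge0$ and $\ker\sym\Lambda=\Phi\ker\sym\Delta$.

(ii) If $\Delta=\Delta^T\ge0$ and $\ker\Delta=\ker\Phi$, then there is $H=H^T>0$ with $H\Phi=\Psi$.
\end{lemma}
\begin{proof}
Remove the common kernel and replace $(\Phi,\Psi)$ by $(L\Phi,L^{-T}\Psi)$ with a suitable nonsingular $L$, which changes the sought matrices by a congruence. We may thus assume that $\Phi=\mat{I\\0}$ and that $\Psi=\mat{\Delta\\\Psi'}$ has full column rank. In (ii) we then have $\Delta>0$. In the respective cases take
\[
\Lambda=\mat{\Delta&-\Psi'^T\\\Psi'&I},\qquad H=\mat{\Delta&\Psi'^T\\\Psi'&I+\Psi'\Delta^{-1}\Psi'^T}.
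\]
Here $\sym\Lambda=\diag(\sym\Delta,I)$. If $\Lambda(w_1,w_2)=0$, then $w_2=0$, hence $\Psi w_1=0$ and $w_1=0$. The other claims are immediate.
\end{proof}

The behavior of the system at infinity enters through the spaces
\[
\cU_l=\{u: D^Tu=0,\ C^Tu\in\im E^T\},\qquad \cU_r=\{u: Du=0,\ Bu\in\im E\}.
\]

\begin{lemma}\label{lem:form}
Suppose that $M(s)$ has the Kronecker structure described in Lemma~\ref{lem:diss}(i). Then there are real nonsingular matrices $U=[U_1\ \cdots\ U_6]$ and $V=[V_1\ \cdots\ V_6]$, with block widths $n_1,\dots,n_6$ and $n_3=n_4$, such that
\begin{equation}\label{form}
U^TM(s)V=s\hat\cE+\hat\cA=\diag\Bigl(sI_{n_1}-\Omega,\ sI_{n_2}-Z,\ \mat{sI_{n_3}&-I\\I&0},\ I_{n_5},\ 0_{n_6}\Bigr),
\end{equation}
where $\Omega=-\Omega^T$ and $\sym Z<0$. Let $\Phi_k$ and $\Psi_k$ be the block rows of $\Phi=U^{-1}\cI$ and $\Psi=V^{-1}\cI$, and put $\hat U=[U_1\ U_4\ U_6]$. Then the following hold.

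(i) $\Phi_k=\Psi_k=0$ for $k\le3$, $D=\Phi_5^T\Psi_5$, $\cU_l=\ker\Phi_5$ and $\cU_r=\ker\Psi_5$.

(ii) Let $u\in\cU_l$ and $u'\in\cU_r$. Then $u^TCE^+Bu'=(\Phi_4u)^T\Psi_4u'$. Moreover, $C^Tu=0$ if and only if $\Phi_4u=0$, and $Bu'=0$ if and only if $\Psi_4u'=0$.

(iii) Every $(z,u)\in\im\hat U$ satisfies $B^Tz=D^Tu$, and it satisfies $E^Tz=0$ if and only if it lies in $\im[U_4\ U_6]$. Furthermore,
\[
\im[U_4\ U_6]=\{(z,u): E^Tz=0,\ B^Tz=D^Tu,\ A^Tz-C^Tu\in\im E^T\}.
\]
\end{lemma}
\begin{proof}
Start from the real Kronecker form. The semisimple imaginary part is similar to a skew-symmetric matrix, and by Lyapunov's theorem the stable part is similar to a matrix with negative definite symmetric part. An infinite Jordan block of size two is equivalent to $\mat{s&-1\\1&0}$. As $M(s)$ is square, its singular part is a square zero block. This gives \eqref{form}.

From $\cE\cI=\cE^T\cI=0$ we get $\Phi_k=\Psi_k=0$ for $k\le3$. Hence, listing block rows,
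\begin{equation}\label{rows}
U^T\mat{-B\\D}=\hat\cA\Psi=(0,0,-\Psi_4,0,\Psi_5,0),\quad
V^T\mat{C^T\\D^T}=\hat\cA^T\Phi=(0,0,\Phi_4,0,\Phi_5,0).
\end{equation}
Since $\hat\cE=\diag(I,I,I,0,0,0)$, this yields (i). For $u\in\cU_l$ and $u'\in\cU_r$ it also yields $(C^Tu,0)=\cE^TU_3\Phi_4u$ and $(Bu',0)=\cE V_3\Psi_4u'$. Now (ii) follows from $U_3^T\cE\cE^+\cE V_3=I$.

The first claim of (iii) holds because block rows $1,4,6$ of $\hat\cA\Psi$ vanish. Next, $\ker\cE^T=\im[U_4\ U_5\ U_6]$, and a vector $w$ of this space has $\cA^Tw\in\im\cE^T$ exactly when its $U_5$ component is zero. This proves the rest.
\end{proof}

\section{Main Results}\label{sec:main}

We start with Question~1 for a free weight. The first three conditions are the following.
\begin{itemize}
\item[(C1)] The zeros lie in $\C_-\cup\C_0$, those in $\C_0$ are semisimple, the index of $M(s)$ is at most two, and all its minimal indices are zero.
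\item[(C2)] $S\ge0$ and $\cU_l=\cU_r$. If the columns of $\Gamma\in\R^{m\times d}$ are a basis of this space, then $\Delta=\Gamma^TCE^+B\Gamma$ satisfies
\[
\Delta=\Delta^T\ge0,\qquad \rank\Delta=\rank B\Gamma=\rank C^T\Gamma .
\]
\item[(C3)] $\rank\mat{E&A\Sinf(E)&B&0&0\\0&C\Sinf(E)&D&S&B^T\Sinf(E^T)}=n+m-d$.
\end{itemize}
Given (C1) and (C2), fix any form \eqref{form} and define
\begin{align*}
\cP&=\{(X,H): X=X^T>0,\ X\Omega=\Omega X,\ H=H^T>0,\ H\Phi_4\Gamma=\Psi_4\Gamma\},\\
\Xi(s)&=\mat{E&0}\mat{V_1(sI-\Omega)X&-V_3H&0_{(n+m)\times n_6}}+B\cI^T\hat U .
\end{align*}
The set $\cP$ is convex and open in its affine hull. The last condition concerns a pair $(X,H)\in\cP$.
\begin{itemize}
\item[(C4)] $\rank\mat{\Xi(s)\\S\cI^T\hat U}=n_1+n_4+n_6-d$ for all $s\in\C_0$.
\end{itemize}

\begin{theorem}\label{thm:free}
Consider an arbitrary system \eqref{sys}.

(i) There is a state feedback whose closed loop is pH with some weight if and only if (C1) and (C2) hold. In this case $\cP$ is nonempty.

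(ii) There is a state feedback whose closed loop is pH with some weight and admissible if and only if (C1), (C2), (C3) hold and (C4) holds for some $(X,H)\in\cP$. Formula \eqref{That} below then gives the gain and the weight.

(iii) Under (C1)--(C3), condition (C4) holds either nowhere on $\cP$ or everywhere on $\cP$ outside the zero set of a polynomial that does not vanish identically on $\cP$. So it suffices to test one generic pair.
\end{theorem}

\begin{proof}
\emph{Necessity of (C1) and (C2).} Let $T$ be feasible. Lemma~\ref{lem:diss}(i), applied to $M(s)T$, gives (C1). The trailing block of $W_T$ is $S$, so $S\ge0$.

Put $\hat T=V^{-1}TU=[T_{jk}]_{j,k=1}^6$. Then $\hat T\Phi=\Psi$, and $(s\hat\cE+\hat\cA)\hat T=U^TM(s)TU$ is dissipative. Since $\hat\cE\hat T$ is symmetric positive semidefinite and $\hat T$ is nonsingular, $T_{jk}=0$ for $j\le3<k$, and $[T_{jk}]_{j,k\le3}$ is symmetric positive definite. Block column $k$ of $N=\hat\cA\hat T$ is
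\[
(-\Omega T_{1k},\ -ZT_{2k},\ -T_{4k},\ T_{3k},\ T_{5k},\ 0).
\]
The diagonal blocks $N_{11}=-\Omega T_{11}$, $N_{44}=0$ and $N_{66}=0$ have trace zero. As $\sym N\ge0$, block columns $1,4,6$ of $\sym N$ vanish. In other words, $N_{jk}=-N_{kj}^T$ for all $j$ and $k\in\{1,4,6\}$. We read off in turn
\[
\begin{array}{ll}
k=6:& T_{46}=0,\quad T_{56}=0,\\
k=4:& T_{31}=0,\quad T_{44}=T_{33},\quad T_{54}=0,\\
k=1:& \Omega T_{11}=T_{11}\Omega,\quad ZT_{21}=T_{21}\Omega,\quad T_{41}=0,\quad T_{51}=0.
\end{array}
\]
The spectra of $Z$ and $\Omega$ are disjoint, so $T_{21}=0$.

Set $X=T_{11}$ and $H=T_{33}=T_{44}$. Block rows $4$ and $5$ of $\hat T\Phi=\Psi$ read
\[
H\Phi_4+T_{45}\Phi_5=\Psi_4,\qquad T_{55}\Phi_5=\Psi_5 .
\]
The block $[T_{jk}]_{j,k\ge4}$ is nonsingular and has middle block row $[0\ T_{55}\ 0]$, so $T_{55}$ is nonsingular. By Lemma~\ref{lem:form}(i), $\cU_l=\cU_r$ and $H\Phi_4\Gamma=\Psi_4\Gamma$. By Lemma~\ref{lem:form}(ii), $\Delta=(\Phi_4\Gamma)^TH\Phi_4\Gamma$ and the three ranks in (C2) agree. Thus (C2) holds and $(X,H)\in\cP$.

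\emph{Necessity of (C3) and (C4).} We keep the feasible $T$. We have shown that $W_T\hat U=0$, and clearly $W_T\cI\ker S=\{0\}$. Hence
\[
\cK:=\im\hat U+\cI\ker S\subseteq\ker W_T .
\]
We have also shown that $T\hat U$ differs from $[V_1X\ \ V_4H\ \ 0]$ only by columns in $\im V_6$. By \eqref{form}, it follows that
\[
M(s)T\hat U=\cE\mat{V_1(sI-\Omega)X&-V_3H&0}.
\]
Let $\cZ=\{z:(z,0)\in\cK\}$. Its elements are the $z$ for which there are $u,p$ with
\begin{equation}\label{zup}
(z,u)=\hat Up,\qquad Su=0 .
\end{equation}
For $s\in\C_0$ we have $M(s)T+(M(s)T)^*=2W_T$. Apply this to $(z,0)=\hat Up-\cI u\in\ker W_T$ and take the first $n$ rows. Using $T\cI=\cI$, we obtain
\begin{equation}\label{key}
-Y^T(sE-A_F)^*z=\Xi(s)p,\qquad s\in\C_0 .
\end{equation}
We claim that the following two equivalences hold.
\begin{itemize}
\item[(A)] (C4) holds for $(X,H)$ if and only if no nonzero $z\in\cZ$ is critical of type (a) for $sE-A_F$.
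\item[(B)] (C3) holds if and only if no nonzero $z\in\cZ$ is critical of type (b) for $sE-A_F$.
\end{itemize}

By \eqref{key}, the kernel of the matrix in (C4) consists of those $p$ in \eqref{zup} for which $z^*(sE-A_F)=0$. Now $\hat Up=(0,u)$ holds exactly when $\Phi_5u=0$ and $p=(0,\Phi_4u,\Phi_6u)$. These $p$ form a space of dimension $d$, and they lie in the kernel because $S\Gamma=0$. So (C4) says that every kernel vector has $z=0$. This proves (A).

For (B), let \eqref{zup} hold. The condition $z^*A_F\Sinf(E)=0$ means that $Y^TA_F^Tz$ lies in $\im Y^TE^T=\im EY=\im E$. By \eqref{key} with $s=0$, this is equivalent to $Bu\in\im E$. By Lemma~\ref{lem:form}(iii), $z$ is therefore of type (b) exactly when $(z,u)\in\im[U_4\ U_6]$ and $Bu\in\im E$. Again by Lemma~\ref{lem:form}(iii), the pairs $(z,u)$ with these two properties and $Su=0$ are those for which $(z,-u)$ is a left null vector of the matrix in (C3). The pairs with $z=0$ are the $(0,u)$ with $u\in\im\Gamma$, and they form a space of dimension $d$. This proves (B).

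If the closed loop is admissible, then (A) and (B) give (C4) and (C3).

\emph{Sufficiency.} Assume (C1) and (C2). The kernel of the symmetric matrix $\Delta=(\Phi_4\Gamma)^T\Psi_4\Gamma$ contains $\ker\Phi_4\Gamma$ and $\ker\Psi_4\Gamma$. By (C2) and Lemma~\ref{lem:form}(ii) the three kernels coincide. Lemma~\ref{lem:map}(ii) now provides an $H$ with $(I,H)\in\cP$. Lemma~\ref{lem:map}(i) provides a nonsingular $\Lambda$ with
\[
\Lambda\Phi_5=\Psi_5,\qquad\sym\Lambda\ge0,\qquad\ker\sym\Lambda=\Phi_5\ker S .
\]
The matrices $\mat{\Phi_4\\\Phi_5}$ and $\mat{\Psi_4\\\Psi_5}$ have the same kernel $\cU_0$. Since $\Phi$ and $\Psi$ have full column rank, $\Phi_6$ and $\Psi_6$ are injective on $\cU_0$. Choose a nonsingular $T_{66}$ with $T_{66}\Phi_6=\Psi_6$ on $\cU_0$. For $(X,H)\in\cP$ define
\[
T_{45}=(\Psi_4-H\Phi_4)\Phi_5^+,\qquad \mat{T_{64}&T_{65}}=(\Psi_6-T_{66}\Phi_6)\mat{\Phi_4\\\Phi_5}^+,
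\]
and
\begin{equation}\label{That}
T(X,H)=V\hat TU^{-1},\qquad
\hat T=\mat{X&0&0&0&0&0\\0&I&0&0&0&0\\0&0&H&0&0&0\\0&0&-I&H&T_{45}&0\\0&0&T_{45}^T&0&\Lambda&0\\0&0&0&T_{64}&T_{65}&T_{66}}.
\end{equation}
The matrix $\hat T$ is block lower triangular with nonsingular diagonal blocks if the indices $4$ and $5$ are grouped together. Since $\Psi_4-H\Phi_4$ vanishes on $\ker\Phi_5$ and $\Psi_6-T_{66}\Phi_6$ vanishes on $\cU_0$, we have $\hat T\Phi=\Psi$. Hence $T=T(X,H)$ has the form \eqref{T}, which determines $F$ and $Q=Y^{-1}$. Multiplying out, and using that $\Omega X$ is skew-symmetric, we find
\[
\hat\cE\hat T=\diag(X,I,H,0,0,0),\qquad \sym(\hat\cA\hat T)=\diag(0,-\sym Z,I,0,\sym\Lambda,0).
\]
So $T$ is feasible, which completes the proof of (i). Moreover,
\[
\ker W_T=\im\hat U+U_5\Phi_5\ker S=\cK,
\]
because $\cI=U_4\Phi_4+U_5\Phi_5+U_6\Phi_6$. By \eqref{crit}, \emph{every} critical vector of this closed loop lies in $\cZ$. By (A), (B) and Lemma~\ref{lem:diss}(ii), the closed loop of $T(X,H)$ is admissible if and only if (C3) holds and (C4) holds for $(X,H)$. This proves (ii).

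Finally, $T(X,H)$ is affine in $(X,H)$. Under (C1)--(C3), condition (C4) is equivalent to $\rho(T(X,H))\ne0$ by Lemma~\ref{lem:rho}. This proves (iii).
\end{proof}

In three important situations the parameter $(X,H)$ drops out. Let the columns of $\Gamma_l$ and $\Gamma_r$ be bases of $\cU_l$ and $\cU_r$.

\begin{corollary}\label{cor:explicit}
Consider an arbitrary system \eqref{sys}, and let the weight be free.

(i) If there is no zero in $\C_0$, then an admissible pH closed loop can be obtained by state feedback if and only if (C1), (C2) and (C3) hold.

(ii) If $\ker S=\ker D$, for instance if $D=D^T$ or $S>0$, then it can be obtained if and only if (C1), (C2) and \eqref{stab} hold.

(iii) It can be obtained by a feedback $u=Fx+\Theta v$ with nonsingular $\Theta$ if and only if (C1) and \eqref{stab} hold, $\dim\cU_l=\dim\cU_r$, and
\[
\rank\Gamma_l^TCE^+B\Gamma_r=\rank B\Gamma_r=\rank C^T\Gamma_l .
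\]
\end{corollary}
\begin{proof}
(i) Here $n_1=0$. If $p$ is in the kernel of the matrix in (C4) and $(z,u)=\hat Up$, then $(z,u)\in\im[U_4\ U_6]$, $Su=0$ and $Bu\in\im E$. As in the proof of (B), condition (C3) forces $z=0$. So (C3) implies (C4).

(ii) Only sufficiency needs proof. Let $z$ be critical for the closed loop of any $T(X,H)$. Then $z\in\cZ$, so \eqref{zup} holds, and $Su=0$ gives $Du=D^Tu=0$. Lemma~\ref{lem:form}(iii) gives $B^Tz=0$, and then \eqref{stab} gives $z=0$.

(iii) We are asking whether Question~1 is solvable for $(E,A,B\Theta,C,D\Theta)$ with some $\Theta$. This change leaves $\cU_l$ fixed, replaces $\cU_r$ by $\Theta^{-1}\cU_r$, and does not affect the listed conditions. So they are necessary by Theorem~\ref{thm:free}. Conversely, choose the bases so that $\Gamma_l^TCE^+B\Gamma_r=\diag(I,0)$. Let $\Theta$ act as $D^T$ on $\im D$, and on $\ker D^T$ as an isomorphism onto $\ker D$ with $\Theta\Gamma_l=\Gamma_r$. Then $\Theta$ is nonsingular and $D\Theta=DD^T$. The transformed system satisfies (C2), and (ii) applies.
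\end{proof}

We turn to a prescribed weight $Q$. After multiplying the state equation by $Q^T$ we may assume $Q=I$, and then $E=E^T\ge0$ is necessary. Put
\begin{gather*}
\hat B=BD^+,\qquad B_0=B\Sinf(D),\qquad \Pi=I-B_0B_0^+,\\
R_0=-\sym(A-\hat BC),\qquad \hat A=A+\hat B(B^T-C),
\end{gather*}
and let $W_F$ be the matrix $W_T$ for $Y=I$. Condition \eqref{fix0} below is an instance of the non-strict projection lemma \cite{MeiHESH24}. Our direct proof also yields a single gain that works whenever any gain does.

\begin{theorem}\label{thm:fixed}
Let $E=E^T\ge0$, and let $A,B,C,D$ be arbitrary. There is a state feedback whose closed loop is admissible and pH with weight $I$ if and only if
\begin{gather}
S\ge0,\qquad C^T\Sinf(D)=B_0,\qquad \Pi R_0\Pi\ge0,\label{fix0}\\
\rank\mat{sE-\hat A&\hat BS&B_0}=n\quad\text{for all }s\in\C_0,\label{fix1}\\
\rank\mat{E&\hat A\Sinf(E)&\hat BS&B_0}=n.\label{fix2}
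\end{gather}
One such gain is
\[
F_0=-D^+(C+D\hat B^T)+\Sinf(D)\bigl(B_0^+R_0(I+\Pi)-B_0^T\bigr).
\]
\end{theorem}
\begin{proof}
For necessity, suppose that $W_F\ge0$. Then $S\ge0$, so that $\ker D=\ker D^T\subseteq\ker S$ and $D^+D=DD^+$. Moreover, $C_F^Tu=Bu$ for $u\in\ker S$. Taking $u\in\ker D^T$ gives $C^T\Sinf(D)=B_0$.

Let $B_0^Tz=0$ and $u=\hat B^Tz$. Then $D^Tu=B^Tz$, and hence $(z,u)^*W_F(z,u)=z^*R_0z$. This proves \eqref{fix0}. If in addition $Su=0$, then
\[
z^*A_F=z^*A+u^*DF=z^*A+u^*(B^T-C)=z^*\hat A .
\]
So on $\cZ_0=\{z:z^*[\hat BS\ \ B_0]=0\}$ the pencils $sE-A_F$ and $sE-\hat A$ have the same critical vectors of each type. Conditions \eqref{fix1} and \eqref{fix2} say that none of type (a), respectively (b), is nonzero. They are therefore necessary.

For sufficiency take $F=F_0$. By \eqref{fix0} we have $(I-DD^+)C=(I-DD^+)B^T=B^T-D^T\hat B^T$. Hence
\[
C_F=B^T-2S\hat B^T,\qquad A_F=A-\hat BC-\hat BD\hat B^T+(I-\Pi)R_0(I+\Pi)-B_0B_0^T .
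\]
Since $\sym\bigl((I-\Pi)R_0(I+\Pi)\bigr)=R_0-\Pi R_0\Pi$, it follows that
\[
W_F=\mat{\Pi R_0\Pi+B_0B_0^T&0\\0&0}+\mat{-\hat B\\I}S\mat{-\hat B^T&I}\ge0 .
\]
By \eqref{crit}, every critical vector of the closed loop lies in $\cZ_0$. Those of type (a) vanish by \eqref{fix1}, and those of type (b) vanish by \eqref{fix2}.
\end{proof}

If \eqref{sys} is itself pH with weight $I$, then the first part of the proof with $F=0$ gives \eqref{fix0}. Also $\hat A=A-2\hat BP^T$ with $\im P^T\subseteq\im S$. So \eqref{fix1} and \eqref{fix2} reduce to \eqref{cm1} and \eqref{cm2}, and we recover \cite[Theorem~5]{ChuM24b}. With a free weight, less is needed.

\begin{corollary}\label{cor:small}
Let \eqref{sys} be pH with weight $I$. If some state feedback gives an admissible pH closed loop, then this can be done with $F$ arbitrarily small and $Q$ arbitrarily close to $I$. This is the case, in particular, if \eqref{cm2} holds and there is no zero in $\C_0$.
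\end{corollary}
\begin{proof}
Let $T$ be feasible with $\rho(T)\ne0$. Since $I$ is feasible, so is $T_\varepsilon=(1-\varepsilon)I+\varepsilon T$ for small $\varepsilon>0$. The polynomial $\varepsilon\mapsto\rho(T_\varepsilon)$ is nonzero at $\varepsilon=1$, hence for all small $\varepsilon>0$.

For the last claim, (C1) and (C2) hold because $I$ is feasible. By \eqref{cm2} and the proof of Theorem~\ref{thm:fixed}, the pH closed loop with gain $F_0$ has no nonzero critical vector of type (b). So (C3) holds by (B), and Corollary~\ref{cor:explicit}(i) applies.
\end{proof}

For example, let $J_2=\mat{0&1\\-1&0}$, $E=I$, $A=\diag(-1,0)$ and $B=C^T=D=J_2$. Condition \eqref{cm1} fails at $s=0$. But \eqref{cm2} holds and the zeros are the roots of $s^2+s+1$, so Corollary~\ref{cor:small} applies.

The next result explains why a generic parameter appears in (C4): the condition contains Tutte's criterion for perfect matchings.

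\begin{proposition}\label{prop:match}
For every finite simple graph one can write down a pH system, with $E=I$, $\rank B=n$ and size linear in that of the graph, for which Question~1 with a free weight is solvable if and only if the graph has a perfect matching.
\end{proposition}
\begin{proof}
Let the vertices be $1,\dots,\nu$, let $k$ run over all vertices and edges, and choose distinct positive integers $\omega_k$. With the unit vectors $e_i\in\R^\nu$, put $L_i=[e_i\ 0]$ and $R_i=\diag(1,0)$ for a vertex $i$. Put $L_k=[e_i\ e_j]$ and $R_k=0_2$ for an edge $k=\{i,j\}$ with $i<j$. Let $L$ be the block row of all $L_k$, and define
\[
\Omega=\diag\bigl(0_\nu,\diag_k(\omega_kJ_2)\bigr),\quad \Sigma=\mat{0&L\\-L^T&\diag_k(R_k)},\quad D=\mat{\Sigma&I\\-I&0},\quad \hat B=\mat{I&0}.
\]
Take $E=I$, $A=\Omega-\Sigma$, $B=\hat BD$ and $C=-D\hat B^T$. With $U=\mat{I&0\\\hat B^T&I}$ we get $U^TM(s)U=\diag(sI-\Omega,D)$. So the system is pH, and \eqref{form} holds with $V=U\diag(I,D^{-1})$. As $E$ and $D$ are nonsingular, $d=0$ and (C3) holds. Condition (C4) says that $(sI-\Omega)X+\Sigma$ and $\sym\Sigma$ have no common nonzero null vector for $s\in\C_0$. Here $X=\diag(X_0,\diag_k(x_kI_2))$ with $X_0>0$ and $x_k>0$.

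A vector $(q,(p_k))$ is a common null vector exactly when $p_i=(0,\pi_i)$ at all vertices and
\[
sX_0q+\sum_{\text{edges }k}L_kp_k=0,\qquad x_k(sI-\omega_kJ_2)p_k=L_k^Tq\quad\text{for all }k .
\]
At a vertex the second equation reads $q_i=-x_i\omega_i\pi_i$, $s\pi_i=0$. If $s\neq0$, then all $\pi_i$ and $q$ vanish. As the $\omega_k$ are distinct, at most one $p_k$ can be nonzero, and the first equation excludes this too. If $s=0$, then $q$ determines all $p_k$, and the equations reduce to
\[
\sum_{k=\{i,j\},\ i<j}\frac1{x_k\omega_k}\,(e_ie_j^T-e_je_i^T)\,q=0 .
\]
By Tutte's theorem \cite{Tut47}, the determinant of this matrix, as a polynomial in the coefficients $1/(x_k\omega_k)$, is nonzero if and only if the graph has a perfect matching. Theorem~\ref{thm:free} completes the proof.
\end{proof}

We now answer Question~2. An \emph{output feedback} is a law $u=-Ky+v$ with $I+KD$ nonsingular. A congruence reduces the problem to the damping argument used for $D=0$ in \cite{ChuM24a,ShiZ25}.

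\begin{theorem}\label{thm:out}
Let \eqref{sys} be pH with weight $I$, and let $D$ be arbitrary.

(i) There is an output feedback whose closed loop is admissible and pH with weight $I$ if and only if \eqref{stab} holds.

(ii) There is an output feedback whose closed loop is strictly passive with weight $I$ if and only if $D$ is nonsingular and $R_0>0$.

In both cases every $K$ with $\sym K>0$ is then a solution.
\end{theorem}
\begin{proof}
Let $\mathcal C=[C\ D]$ and $\Theta=I+\cI K\mathcal C$, so that $(x,v)=\Theta(x,u)$. The closed-loop system pencil is $s\cE+\cA\Theta^{-1}$. The matrix $W_K=\sym(\cA\Theta^{-1})$ satisfies
\[
\Theta^TW_K\Theta=\sym(\Theta^T\cA)=W+\mathcal C^T(\sym K)\,\mathcal C .
\]
Let $\mathcal N=\ker W\cap\ker\mathcal C$. As $\Theta$ is the identity on $\mathcal N$, we always have $\mathcal N\subseteq\ker W_K$. If $\sym K>0$, then $I+KD=K(K^{-1}+D)$ is nonsingular, $W_K\ge0$ and $\ker W_K=\mathcal N$. Since $\cA w=-\cA^Tw$ on $\ker W$,
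\[
\mathcal N=\{(z,u)\in\ker W: B^Tz=D^Tu\}.
\]

(i) The closed-loop pencil is $sE-A_F$ with $F=-(I+KD)^{-1}KC$, so \eqref{stab} is necessary. If $\sym K>0$, then every critical vector $z$ has $(z,0)\in\mathcal N$ by Lemma~\ref{lem:diss}(ii). So $B^Tz=0$, and \eqref{stab} gives $z=0$.

(ii) Strict passivity can be achieved exactly when $\mathcal N=\{0\}$, that is, when $W$ is positive definite on $\{(z,u):B^Tz=D^Tu\}$. The form vanishes at $(0,u)$ if $D^Tu=0$, so $D$ must be nonsingular. Then $u=\hat B^Tz$ on this space, and the form equals $z^TR_0z$.
\end{proof}

For state feedback, \cite[Theorem~6]{ChuM24b} requires $S>0$ and $R_0>0$. Output feedback can do more because it also changes the input matrix. For instance, $E=1$, $A=0$, $B=C^T=[1\ 0]$, $D=J_2$ satisfies \eqref{stab}. Yet a pH closed loop under state feedback, with any weight $Q$, must have $C+DF=B^TQ$, and hence $BF=0$.

It remains to answer Question~3. A \emph{normalized representation} of a closed loop is a system
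\[
(\tilde E,\tilde A,\tilde B,\tilde C,D)=(LEY,\ LA_FY,\ LB,\ C_FY,\ D),
\]
with $L,Y$ nonsingular, that is pH with weight $I$ and has $\|\tilde E\|_2\le1$. Some normalization is needed because the coefficients can be rescaled. Let $\tilde W$ be its dissipation matrix. Its \emph{passivity radius} $r$ is the infimum of the spectral norms of the real perturbations of $\mat{-\tilde A&-\tilde B\\\tilde C&D}$ after which the system is not strictly passive with any weight. As in \cite{BenPV26}, $\tilde E$ is not perturbed. Clearly $r\ge\lambda_{\min}(\tilde W)$; this bound is the starting point of \cite{MehV20}.

\begin{theorem}\label{thm:rad}
Consider an arbitrary system \eqref{sys}.

(i) If $E=E^T\ge0$ and $S>0$, then
\[
\max_F\lambda_{\min}(W_F)=\xi_0:=\min\bigl\{\lambda_{\min}(S),\ \lambda_{\min}\bigl((I+\hat B\hat B^T)^{-1}R_0\bigr)\bigr\},
\]
and the maximum is attained at $F=-D^{-1}\bigl(C+(D-2\xi_0I)\hat B^T\bigr)$.

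(ii) There is a state feedback whose closed loop is strictly passive with some weight if and only if $S>0$ and $sE-A_0$ is admissible, where $A_0=A-BD^{-1}C$. Every such closed loop is admissible.

(iii) Under the conditions in (ii), let $\alpha$ be the distance from the zeros to $\C_0$, with $\alpha=\infty$ if there are no zeros. Then
\[
\sup r=\sup\lambda_{\min}(\tilde W)=\min\{\lambda_{\min}(S),\alpha\},
\]
where the suprema are taken over all gains and all normalized representations.
\end{theorem}
\begin{proof}
(i) With $U=\mat{I&0\\\hat B^T&I}$ we have
\[
U^T(W_F-\xi I)U=\mat{R_0-\xi(I+\hat B\hat B^T)&N_F^T\\N_F&S-\xi I},\qquad N_F=\tfrac12(C_F+D\hat B^T)-\xi\hat B^T .
\]
The diagonal blocks do not depend on $F$, and they are positive semidefinite exactly when $\xi\le\xi_0$. For $\xi=\xi_0$ the stated gain gives $N_F=0$.

(ii) Suppose that a closed loop is strictly passive with weight $Q$. Then $S>0$. After multiplying the state equation by $Q^T$, part (i) gives $R_0>0$. Both $sE-A_0$ and $sE-A_F$ are thus equivalent to dissipative pencils whose constant term has a positive definite symmetric part. They are admissible by Lemma~\ref{lem:diss}(ii).

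Conversely, assume the conditions. The zeros are the finite eigenvalues of $sE-A_0$. Let $0<\xi<\min\{\lambda_{\min}(S),\alpha\}$. By the Weierstrass form and Lyapunov's theorem, there are nonsingular $L_0,Y_0$ with
\[
L_0EY_0=\diag(I,0),\qquad L_0A_0Y_0=\diag(Z,-2\xi I),\qquad \sym Z<-\xi I .
\]
Transform \eqref{sys} with $L=\varepsilon L_0$ and $Y=Y_0/\varepsilon$. The transformed system has $\|\tilde E\|_2\le1$ and $R_0>\xi I$, both matrices being independent of $\varepsilon$, while its matrix $\hat B$ is $\varepsilon L_0BD^{-1}$. For small $\varepsilon>0$, part (i) gives a gain $\tilde F$ with $\lambda_{\min}(\tilde W)\ge\xi$. This is a normalized representation of the closed loop with $F=\tilde FY^{-1}$, which is strictly passive with weight $L^TY^{-1}$.

(iii) The construction just given shows that $\sup\lambda_{\min}(\tilde W)\ge\min\{\lambda_{\min}(S),\alpha\}$. Now take any normalized representation. Replacing $D$ by $D-\lambda_{\min}(S)I$ destroys the property $S>0$, so $r\le\lambda_{\min}(S)$. If $\alpha<\infty$, replace $\tilde A$ by $\tilde A+\alpha\tilde E$. This perturbation has norm at most $\alpha$. As feedback and equivalence preserve the zeros, it moves a zero onto $\C_0$. By (ii) the perturbed system is not strictly passive with any weight, so $r\le\alpha$.
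\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}

The criterion of \cite{ChuM24b} for stabilization by state feedback within the pH class has been extended to all square descriptor systems \eqref{sys}, for a prescribed as well as for a free Hamiltonian. Of the problems left open there, we have settled output feedback with feedthrough and, for normalized representations with unperturbed $\tilde E$, the supremum of the distance to non-passivity.

We have not determined the largest attainable distance to instability. Nor have we found a parameter-free form of (C4) outside the cases of Corollary~\ref{cor:explicit}; by Proposition~\ref{prop:match}, such a form would have to include a criterion for perfect matchings. Finally, \eqref{form} uses non-orthogonal transformations, and a numerically stable version of the construction \eqref{That} remains to be developed.

\end{document}
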